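# Can Dimension Replace Uncurrying? Matrix Interpretations for Curried String Rewriting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncurrying is known to help matrix interpretations of small dimension. We ask when a larger dimension can do the same job. For curried string rewrite systems and monotone matrix interpretations over the natural numbers we give criteria that cover all dimensions at once. The existence of a compatible triangular interpretation, and its least dimension, can be determined in polynomial time. The existence of a termination proof by rule removal with arbitrary matrix interpretations is characterized by weak Perron numbers and is NP-complete. For length-preserving systems the same holds for proofs by a single interpretation. Even if the uncurried system has a triangular interpretation of dimension two, the curried system may need exponential dimension or admit no interpretation at all.

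## 1 Introduction

An applicative rewrite system has only one non-constant function symbol, so a matrix interpretation has only two matrices to work with. Uncurrying [HMZ08] provides more. Zankl, Hirokawa and Middeldorp [ZHM11] illustrate the benefit with curried addition. After uncurrying it has a triangular interpretation of dimension two, whereas an SMT solver shows that the original system has none of that dimension. Their experiments show a similar advantage up to dimension four. This leaves open whether uncurrying merely saves dimensions and, where it does, how many.

We first observe that no dimension suffices for their example. Our main concern is then to decide when some dimension suffices. We do so for curried string rewrite systems, a class whose termination problem is undecidable because currying preserves and reflects termination [KKSV96]. All systems are finite, and all interpretations are monotone and over $\mathbb N$. For this class we prove the following.

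- If a compatible triangular interpretation exists, then there is one whose dimension is linear in the size of the system. The least dimension is computable in polynomial time (Theorem 9).
- Termination proofs by rule removal correspond to linear inequalities in one real parameter, which must be a *weak Perron number* (Theorem 16). Their existence is NP-complete (Theorem 20). For length-preserving systems we obtain the same results for a single interpretation.
- Among systems whose uncurried version has a triangular interpretation of dimension two, the least triangular dimension takes every value. The least dimension of an arbitrary interpretation can be exponential, and its existence can depend on the conjugates of an algebraic number (Theorem 19).

Section 2 collects notation and known results. Section 3 examines how application is interpreted. Triangular and arbitrary interpretations are treated in Sections 4 and 5, and Section 6 measures the gain of uncurrying. Related work and open cases are discussed in Section 7.

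## 2 Preliminaries

### 2.1 Matrix Interpretations

A *matrix interpretation* of dimension $d$ [EWZ08] assigns to each $n$-ary symbol a function $F_1x_1+\dots+F_nx_n+f$ on $\mathbb N^d$, with natural coefficients and $(F_i)_{11}\ge 1$. Matrices and vectors are compared entrywise, and $e_1,\dots,e_d$ are the unit vectors.

Terms evaluate to affine functions. A rule is *weakly oriented* if each coefficient matrix and the constant vector of its left-hand side are at least those of its right-hand side. It is *strictly oriented* if, in addition, the first entries of the constant vectors differ. A term rewrite system (TRS) is *compatible* with an interpretation that orients all its rules strictly.

An interpretation is *triangular* (a TMI) if all $F_i$ are upper triangular with diagonal entries at most 1. A compatible TMI of dimension $d$ bounds the derivational complexity by $O(n^d)$ [MSW08].

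If all rules of a TRS are weakly oriented, then strictly oriented ones may be *removed*. A TRS is *incrementally matrix terminating* if it can be emptied by repeated removal, using interpretations of any dimensions. Subsystems inherit this property.

### 2.2 Currying and Uncurrying

An applicative TRS (ATRS) is built from constants and one binary symbol $\circ$, which associates to the left. We assume that no left-hand side has a subterm $x\circ t$ with $x$ a variable. Let $\mathrm{aa}(f)$ be the largest number of arguments that the constant $f$ receives in the ATRS $\mathcal R$. The system $\mathcal U$ has the rules
$$f_i(x_1,\dots,x_i)\circ y\to f_{i+1}(x_1,\dots,x_i,y)\qquad(0\le i<\mathrm{aa}(f),\ f_0=f).$$
The system $\mathcal R_\eta$ closes $\mathcal R$ under passing from $\ell\to r$ to $\ell\circ x\to r\circ x$, with $x$ fresh, whenever the head $f$ of $\ell$ has fewer than $\mathrm{aa}(f)$ arguments. The uncurried system $\mathcal U^+_\eta(\mathcal R)$ consists of $\mathcal U$ and the rules of $\mathcal R_\eta$ with both sides normalized by $\mathcal U$.

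Let $\mathcal S$ be a string rewrite system (SRS) and $\Sigma$ the set of its letters. The ATRS $\mathcal C(\mathcal S)$ is obtained by reading a string $a_0\cdots a_{n-1}$ as $a_0\circ(\cdots(a_{n-1}\circ x)\cdots)$. Then $\mathcal U^+_\eta(\mathcal C(\mathcal S))$ consists of $\mathcal S$, over unary symbols, and the rules $a\circ x\to a(x)$. We write $\mathcal S_=$ for the set of length-preserving rules of $\mathcal S$. The *size* of $\mathcal S$ is the total length of its rules.

### 2.3 Sequences and Linear Programs

A *weak Perron number* is a real algebraic integer $\lambda\ge1$ whose conjugates all have modulus at most $\lambda$. These numbers include every $n^{1/k}$ with $n,k\ge1$, so they are dense in $[1,\infty)$.

**Theorem 1** ([B94]). *If an irreducible integer polynomial has exactly $p$ roots of maximal modulus, one of them real, then it is a polynomial in $X^p$. Hence for a weak Perron number $\lambda$ there is a $p\ge1$ with $\mu^p=\lambda^p$ for all conjugates $\mu$ of modulus $\lambda$.*

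A sequence is *$\mathbb N$-rational* if it has the form $i\mapsto\alpha M^i\beta$ for a row vector $\alpha$, a matrix $M$ and a column vector $\beta$ over $\mathbb N$. Such sequences are closed under interleaving.

**Theorem 2** ([S76], see [BR11, Chapter 8]). *Suppose a sequence of natural numbers satisfies a monic linear recurrence over $\mathbb Z$, and its minimal recurrence has only one root of maximal modulus, of any multiplicity. Then the sequence is $\mathbb N$-rational.*

The shift on sequences is $(\sigma w)(i)=w(i+1)$.

For real $\lambda$ we *order $\mathbb R(X)$ at $\lambda$* by calling a function positive if it is positive on some interval $(\lambda,\lambda+\varepsilon)$. We use linear programming over this ordered field, as in [J73]. Over any ordered field, a feasible system of weak linear inequalities has a *basic* solution, obtained by solving a nonsingular square subsystem with equality and setting the other unknowns to zero. A linear objective that is bounded below attains its minimum at a basic solution.

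## 3 Interpreting Application

For TMIs uncurrying never does harm, so only the converse direction is in question.

**Lemma 3.** *If an ATRS $\mathcal R$ is compatible with a TMI of dimension $d$, then so is $\mathcal U^+_\eta(\mathcal R)$.*

*Proof.* By monotonicity the TMI is compatible with $\mathcal R_\eta$. Multiply all its constant vectors by $K$, so that each rule decreases the first component by at least $K$. Interpret $f_i(x_1,\dots,x_i)$ like $f\circ x_1\circ\dots\circ x_i$, and afterwards add $e_1$ to the interpretation of $\circ$ alone. The result is a TMI that orients $\mathcal U$ strictly. All its matrices fix $e_1$, so the last change adds $e_1$ to the value of a term once per occurrence of $\circ$. For large $K$ the other rules remain strictly oriented. ∎

The obstacle to a converse is the following averaging argument.

**Lemma 4.** *Let $B\in\mathbb N^{d\times d}$ have bounded powers and $B_{11}\ge1$. There is a row vector $\pi$ over $\mathbb N$ with $\pi B=\pi$ and $\pi_1\ge1$.*

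*Proof.* We have $B^N=B^{N+p}$ for some $N$ and $p\ge1$. Take $\pi=e_1^T(B^N+\dots+B^{N+p-1})$. ∎

**Example 5.** The addition system of [ZHM11, Section 4.1] is
$$\mathsf{add}\ x\ \mathsf 0\to x\qquad\qquad \mathsf{add}\ x\ (\mathsf s\ y)\to\mathsf s\ (\mathsf{add}\ x\ y).$$
Suppose it is compatible with an interpretation in which $x\circ y$ means $Ax+By+c$. The coefficients of $x$ give $AB\ge I$ and $AB\ge BAB$. Hence $B^n\le B^nAB\le AB$, and Lemma 4 provides $\pi$.

With $x$ set to the zero vector, $\mathsf{add}\ x\ y$ and $\mathsf s\ y$ evaluate to $g+By$ and $h+By$ for certain vectors $g,h$. The second rule requires $(I-B)(g-h)\ge e_1$. Multiplication by $\pi$ yields $0\ge1$. So no matrix interpretation of any dimension is compatible with this system.

From now on we consider curried SRSs. The *rule matrix* $P\in\mathbb Z[X]^{\mathcal S\times\Sigma}$ is defined, for $\rho=(\ell\to r)$ and positions counted from 0, by
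$$P_{\rho a}=\sum_{j\,:\,\ell_j=a}X^j-\sum_{j\,:\,r_j=a}X^j .$$
Its rows are written $P_\rho$. The entries of $P_\rho$ sum to zero if $\rho$ is length-preserving.

A *uniform interpretation* consists of a matrix $B\in\mathbb N^{d\times d}$ with $B_{11}\ge1$ and vectors $v_a\in\mathbb N^d$. It interprets the letter $a$ as $Bx+v_a$. We put
$$z_\rho=\sum_{a\in\Sigma}P_{\rho a}(B)\,v_a .$$

**Lemma 6.** *Matrix interpretations for $\mathcal C(\mathcal S)$ and uniform interpretations for $\mathcal S$ translate into each other, preserving dimension, triangularity and the orientation of every rule. A rule $\rho=(\ell\to r)$ is weakly oriented if and only if $B^{|\ell|}\ge B^{|r|}$ and $z_\rho\ge0$. It is strictly oriented if and only if, in addition, $z_\rho\ge e_1$.*

*Proof.* If $x\circ y$ means $Ax+By+c$ and the constant $a$ means $\bar a$, take $v_a=A\bar a+c$. Conversely take $A=I$, $c=0$ and $\bar a=v_a$. In either case $a_0\cdots a_{n-1}$ evaluates to $B^nx+\sum_jB^jv_{a_j}$. ∎

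We use this translation tacitly. A *weight function* is a uniform interpretation with $d=1$ and $B=1$.

**Lemma 7.** *Suppose $\mathcal S$ contains a length-increasing rule and is weakly oriented by a uniform interpretation. Then some weight function orients $\mathcal S$ weakly and keeps all strictly oriented rules strict.*

*Proof.* We have $B^k\ge B^{k+p}$ for some $k$ and $p\ge1$. Hence $B^n\ge B^{n+p}$ for all $n\ge k$, and Lemma 4 applies. Under the weights $\pi v_a$, the rule $\rho$ decreases by $\sum_aP_{\rho a}(1)\,\pi v_a=\pi z_\rho$. ∎

The remaining cases rest on generating functions. Given a uniform interpretation, define
$$W_a=e_1^T(XI-B)^{-1}v_a,\qquad G_\rho=e_1^T(XI-B)^{-1}z_\rho=\sum_{i\ge0}\frac{e_1^TB^iz_\rho}{X^{i+1}} .$$
For every polynomial $p$, the matrix $p(X)I-p(B)$ is divisible by $XI-B$. Therefore
$$P_\rho W-G_\rho\ \text{ is a polynomial.}\tag{1}$$

## 4 Triangular Interpretations

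TMIs are governed by the behaviour of the rule matrix at $X=1$. Call a polynomial *$d$-positive* if, expanded in powers of $X-1$, its lowest term is $c(X-1)^k$ with $c>0$ and $k<d$.

**Lemma 8.** *If $\mathcal S$ has no length-increasing rule, the following are equivalent.*

1. *$\mathcal C(\mathcal S)$ is compatible with a TMI of dimension $d$.*
2. *$\mathcal C(\mathcal S)$ is compatible with an interpretation of dimension $d$ in which $B$ has spectral radius 1.*
3. *There is an $h\in\mathbb Q[X]^\Sigma$ such that $P_\rho h$ is $d$-positive for every $\rho\in\mathcal S_=$.*

*Proof.* Item 1 clearly implies item 2. Assume item 2. For $x>1$ the series for $G_\rho(x)$ converges, and its numerators are at least 1. By (1), $(P_\rho W)(x)\to+\infty$ as $x\downarrow1$. The entries of $W$ have poles of order at most $d$. So $(X-1)^dW$ is regular at 1, and its Taylor polynomial of degree $d-1$ serves as $h$.

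Assume item 3, with $h$ scaled to have integer coefficients. Let $J$ have ones on the superdiagonal and zeros elsewhere, let $\mathbf 1$ be the all-ones vector, and put
$$B=I+J,\qquad v_a=h_a(B)B^Ne_d+K\mathbf 1 .$$
For $\rho\in\mathcal S_=$ the term $K\mathbf 1$ cancels in $z_\rho$. Write $P_\rho h=\sum_{j\ge k}c_j(X-1)^j$ with $c_k>0$ and $k<d$. Then
$$(z_\rho)_i=\sum_{j\ge k}c_j\binom{N}{d-i-j}.$$
This vanishes for $i>d-k$. For $i\le d-k$, and so for $i=1$, it is a polynomial in $N$ with positive leading coefficient. Fix $N$ such that $z_\rho\ge e_1$ for all $\rho\in\mathcal S_=$.

Since $B\ge I$, a length-decreasing rule satisfies $B^{|\ell|}\ge B^{|r|}$, and the term $K\mathbf 1$ contributes at least $K\mathbf 1$ to its vector $z_\rho$. For large $K$ these rules are strictly oriented as well, and all $v_a$ are nonnegative. ∎

In particular, on curried SRSs nothing is gained by passing from TMIs to the polynomially bounded natural matrices of [NZM10, W10].

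**Theorem 9.** *Let $\mathcal S$ be an SRS. If $\mathcal C(\mathcal S)$ is compatible with a TMI, then it is compatible with one of dimension at most*
$$1+\sum_{\ell\to r\,\in\,\mathcal S_=}(|\ell|-1).$$
*The existence of a compatible TMI and its least dimension can be determined in polynomial time.*

*Proof.* If some rule is length-increasing, Lemma 7 reduces the question to the linear program $P(1)u\ge\mathbf 1$, $u\ge0$, and dimension 1 suffices. Otherwise Lemma 8 applies, and we may assume $\mathcal S_=\ne\emptyset$.

Order $\mathbb Q(X)$ at 1. If item 3 holds for some $d$, then the system $P_\rho u\ge1$ $(\rho\in\mathcal S_=)$ is feasible. By Cramer's rule a basic solution has the form $h/D$, where $h$ is polynomial and $D>0$ is, up to sign, a minor of these rows. From $P_\rho h\ge D>0$ it follows that $P_\rho h$ is $(1+\deg D)$-positive. As $\deg P_\rho\le|\ell|-1$, this proves the bound.

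It remains to test item 3 for each $d$ up to the bound. The unknowns are the first $d$ Taylor coefficients at 1 of each $h_a$. The Taylor coefficients $c_{\rho,0},\dots,c_{\rho,d-1}$ of $P_\rho h$ are linear forms in them. We maintain numbers $k_\rho$, initially 0, such that every solution lies in the cone
$$c_{\rho,j}=0\quad(j<k_\rho),\qquad c_{\rho,k_\rho}\ge0\qquad(\rho\in\mathcal S_=).$$
If some $c_{\rho,k_\rho}$ vanishes on the whole cone, we increase $k_\rho$ and report failure when it reaches $d$. Otherwise each $c_{\rho,k_\rho}$ is positive at some rational point of the cone, and the sum of these points is a solution. There are at most $d\,|\mathcal S_=|$ rounds, each consisting of at most $|\mathcal S_=|$ linear programs of polynomial size. ∎

## 5 Arbitrary Interpretations

Without triangularity, points other than $X=1$ come into play.

**Definition 10.** Let $\mathcal T'\subsetneq\mathcal T$ be sets of rules and let $\lambda\ge1$ be real. We write $\mathcal T\rhd_\lambda\mathcal T'$ if there is a *witness* $q\in\mathbb R(X)^\Sigma$ with
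$$\lim_{x\downarrow\lambda}(P_\rho q)(x)\ \begin{cases}\in(0,+\infty]&\text{for }\rho\in\mathcal T\setminus\mathcal T',\\ =0&\text{for }\rho\in\mathcal T'.\end{cases}$$
A *Perron chain* is a sequence $\mathcal T_0\rhd_{\lambda_1}\dots\rhd_{\lambda_k}\mathcal T_k$ in which every $\lambda_j$ is a weak Perron number. It is *decreasing* if $\lambda_1>\dots>\lambda_k$.

**Example 11.** For $\mathcal S=\{\mathsf a\to\mathsf b,\ \mathsf{bba}\to\mathsf{aab}\}$ and $u=q_{\mathsf a}-q_{\mathsf b}$, the two functions $P_\rho q$ are $u$ and $(X^2-X-1)u$. Let $\varphi$ be the golden ratio. No step from $\mathcal S$ is possible at $1\le\lambda<\varphi$. At $\varphi$ the first rule can be dropped, and at $\lambda>\varphi$ both can.

### 5.1 From Interpretations to Chains

Suppose a uniform interpretation of dimension $d$ orients $\mathcal T$ weakly. The sequence $e_1^TB^iz_\rho$ is nondecreasing, because $e_1^TB\ge e_1^T$. Its *rate* $\lambda_\rho=\limsup_i(e_1^TB^iz_\rho)^{1/i}$ is therefore 0 or at least 1. Strictly oriented rules have rate at least 1.

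**Lemma 12.** *Every positive rate $\lambda$ is a weak Perron number, satisfies $\lambda=1$ or $\lambda^d\ge2$, and gives a step*
$$\{\rho\in\mathcal T\mid\lambda_\rho\le\lambda\}\ \rhd_\lambda\ \{\rho\in\mathcal T\mid\lambda_\rho<\lambda\}.$$

*Proof.* Let $\lambda=\lambda_\rho$. The function $G_\rho$ has no pole of modulus above $\lambda$, and by Pringsheim's theorem it has a pole at $\lambda$. Since $G_\rho\in\mathbb Q(X)$, the conjugates of $\lambda$ are poles too. Moreover $\lambda$ is an eigenvalue of $B$. Thus it is a weak Perron number.

Regard $B$ as a multigraph, restricted to the vertices on paths from 1 to the support of $z_\rho$. Then $\lambda$ is the largest spectral radius of a strongly connected component $C$. If $\lambda>1$, some vertex of $C$ has two outgoing edges in $C$, and every vertex of $C$ reaches it in fewer than $d$ steps. So all row sums of $C^d$ are at least 2, and $\lambda^d\ge2$.

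Finally, $G_{\rho'}$ is regular at $\lambda$ if $\lambda_{\rho'}<\lambda$. If $\lambda_{\rho'}=\lambda$, it has a pole at $\lambda$ and is positive to the right of it. By (1), $(X-\lambda)W$ is a witness. ∎

### 5.2 From Chains to Interpretations

The converse takes three steps. We make witnesses rational, turn them into integer sequences, and realize the sequences by a natural matrix.

**Lemma 13.** *If $\mathcal T\rhd_\lambda\mathcal T'$, then there is a witness in $\mathbb Q(X)^\Sigma$ whose degrees and bit size are polynomial in the size of $\mathcal T$.*

*Proof.* Order $\mathbb R(X)$ at $\lambda$ and minimize $s$ subject to
$$s\ge0,\qquad P_\rho q\ge1\quad(\rho\in\mathcal T\setminus\mathcal T'),\qquad -s\le P_\rho q\le s\quad(\rho\in\mathcal T').$$
A large real multiple of a witness gives a feasible point whose $s$ tends to 0 as $x\downarrow\lambda$. Hence the optimal $s$ also tends to 0, and the $q$ of an optimal basic solution is a witness. Its entries are quotients of minors of the augmented constraint matrix, which lies over $\mathbb Z[X]$. ∎

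**Lemma 14.** *Let $\mathcal T_0\rhd_{\lambda_1}\dots\rhd_{\lambda_k}\mathcal T_k$ be a decreasing Perron chain with $\mathcal T_0$ length-preserving. There are integer sequences $w_a$ such that, with $\delta_\rho=\sum_aP_{\rho a}(\sigma)w_a$,*

1. *$w_a(0)\ge0$ for all $a$;*
2. *$\delta_\rho(0)\ge1$ for $\rho\in\mathcal T_0\setminus\mathcal T_k$, and $\delta_\rho=0$ for $\rho\in\mathcal T_k$;*
3. *all $(\sigma-1)w_a$ and all $(\sigma-1)\delta_\rho$ with $\rho\in\mathcal T_0$ are $\mathbb N$-rational.*

*Proof.* Consider first a single step $\mathcal T\rhd_\lambda\mathcal T'$ of the chain, with a witness $q$ over $\mathbb Q$. Let $m\in\mathbb Z[X]$ be the monic minimal polynomial of $\lambda$. It is positive to the right of $\lambda$. For $g\in\mathbb Q(X)$ define
$$\langle g\rangle(i)=\sum_{m(\mu)=0}\operatorname{Res}_{X=\mu}X^ig(X).$$
These numbers are rational, and $\langle Xg\rangle=\sigma\langle g\rangle$. The function $g$ has the same order at all conjugates of $\lambda$, so $\langle g\rangle=0$ if $g$ is regular at $\lambda$. In particular a power of $m(\sigma)$ annihilates $\langle g\rangle$. Since $m$ is monic, the terms of $\langle g\rangle$ have a common denominator.

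Put $w_a=L\,\langle(X+1)^Nq_a/m\rangle$. Here $N$ is chosen below, and the positive integer $L$ then clears the denominators. We obtain
$$\delta_\rho=L\,\langle(X+1)^NP_\rho q/m\rangle .$$
For $\rho\in\mathcal T'$ the function $P_\rho q/m$ is regular at $\lambda$, so $\delta_\rho=0$. For $\rho\in\mathcal T\setminus\mathcal T'$ it has a pole at $\lambda$, of some order $t+1$, with positive leading coefficient. There are two cases.

- If $\lambda=1$, then $\delta_\rho$ is a polynomial in $i$ with positive leading coefficient. We take $N=0$.
- If $\lambda>1$, let $\gamma_\mu$ be the leading Laurent coefficient of $(X-1)P_\rho q/m$ at the conjugate $\mu$. Then $\gamma_\lambda>0$ and
$$((\sigma-1)\delta_\rho)(i)=L\binom it\Big(\sum_\mu\gamma_\mu(\mu+1)^N\mu^{i-t}+o(\lambda^i)\Big).$$
For $\mu\ne\lambda$ we have $|\mu|\le\lambda$, and hence $|\mu+1|<\lambda+1$. Choose $N$ such that $\gamma_\lambda(\lambda+1)^N>\sum_{\mu\ne\lambda}|\gamma_\mu|\,|\mu+1|^N$ for all the rules $\rho$ in question. Then $((\sigma-1)\delta_\rho)(i)\ge c\lambda^i$ for some $c>0$ and all large $i$.

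Now add the sequences obtained from the $k$ steps. For $\rho\in\mathcal T_k$ we get $\delta_\rho=0$. For $\rho\in\mathcal T_{j-1}\setminus\mathcal T_j$, earlier steps contribute zero to $\delta_\rho$. Later steps contribute sequences whose characteristic roots have modulus below $\lambda_j$, and there are no later steps if $\lambda_j=1$. So $\delta_\rho$ is eventually positive, and $(\sigma-1)\delta_\rho$ is either identically zero or eventually at least $c\lambda_j^i$ for some $c>0$. After a common shift of all $w_a$, these statements hold for every $i\ge0$. This gives item 2.

Suppose $(\sigma-1)\delta_\rho\ne0$, and take $p$ for $\lambda_j$ from Theorem 1. Restrict the sequence to a residue class modulo $p$. The only possible characteristic root of modulus at least $\lambda_j^p$ is then $\lambda_j^p$, and the lower bound shows that it occurs. By Theorem 2 and interleaving, $(\sigma-1)\delta_\rho$ is $\mathbb N$-rational.

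Finally, add $K^{i+1}$ to every $w_a(i)$. This changes no $\delta_\rho$, because the rules preserve length. For a large integer $K$ we have $w_a(0)\ge0$, and $(\sigma-1)w_a$ is nonnegative with $K$ as its only root of maximal modulus. Theorem 2 applies again. ∎

Separate representations of these sequences do not yet give an interpretation, since $z_\rho\ge0$ is required in every coordinate. We combine them by a finite generation argument in the spirit of the conjugacy of weighted automata [BLS06].

**Lemma 15.** *Under the assumptions of Lemma 14, some uniform interpretation orients $\mathcal T_0$ weakly and $\mathcal T_0\setminus\mathcal T_k$ strictly.*

*Proof.* Taking direct sums of representations, we find $\alpha$, $M$, $\beta_a$ and $\gamma_\rho$ over $\mathbb N$, of a common dimension $n$, with
$$((\sigma-1)w_a)(i)=\alpha M^i\beta_a,\qquad((\sigma-1)\delta_\rho)(i)=\alpha M^i\gamma_\rho .$$
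Let $H$ be the set of row vectors $\xi\in\mathbb N^n$ such that
$$\xi M^i\Big(\sum_aP_{\rho a}(M)\beta_a-\gamma_\rho\Big)=0\qquad\text{for all }i\ge0\text{ and }\rho\in\mathcal T_0 .$$
Then $\alpha\in H$ and $HM\subseteq H$. Being the intersection of $\mathbb N^n$ with a linear subspace, $H$ is generated as a monoid by its minimal nonzero elements. By Dickson's lemma there are finitely many of these. Let them be the rows of a matrix $\Xi$. Then $\alpha=b\,\Xi$ and $\Xi M=C\,\Xi$ for some $b$ and $C$ over $\mathbb N$. Define
$$B=\begin{pmatrix}1&b\\0&C\end{pmatrix},\qquad v_a=\begin{pmatrix}w_a(0)\\ \Xi\beta_a\end{pmatrix}.$$
Induction on $i$ gives the first equation below. The second follows because the rows of $\Xi$ lie in $H$:
$$B^iv_a=\begin{pmatrix}w_a(i)\\ \Xi M^i\beta_a\end{pmatrix},\qquad z_\rho=\begin{pmatrix}\delta_\rho(0)\\ \Xi\gamma_\rho\end{pmatrix}.$$
Lemma 6 completes the proof. ∎

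For an arbitrary SRS $\mathcal S$, let $\mathcal S^\flat$ result from removing rules with weight functions for as long as possible. It is computable in polynomial time by linear programming.

**Theorem 16.** *Let $\mathcal S$ be an SRS.*

1. *$\mathcal C(\mathcal S)$ is incrementally matrix terminating if and only if $\mathcal S^\flat$ is length-preserving and there is a Perron chain from $\mathcal S^\flat$ to $\emptyset$.*
2. *If $\mathcal S$ is length-preserving, then $\mathcal C(\mathcal S)$ is compatible with a matrix interpretation if and only if there is a decreasing Perron chain from $\mathcal S$ to $\emptyset$.*

*Proof.* For item 2, a compatible interpretation gives every rule a positive rate. Applying Lemma 12 to the rates in decreasing order yields the chain. The converse is Lemma 15.

For item 1, sufficiency follows by applying Lemma 15 to each step separately. Conversely, let $\mathcal C(\mathcal S)$ be incrementally matrix terminating. Then every nonempty subsystem admits the removal of a rule. By Lemma 7, $\mathcal S^\flat$ has no length-increasing rule. It then has no length-decreasing rule either, since the constant weight 1 would remove it. For each nonempty $\mathcal T\subseteq\mathcal S^\flat$, take an interpretation that removes a rule and apply Lemma 12 to its largest rate. This gives a step from $\mathcal T$ at a weak Perron number, and iteration gives the chain. ∎

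## 6 The Gain of Uncurrying

### 6.1 Encoding Inequalities

A letter that a rule leaves in place contributes nothing to the rule matrix. After uncurrying, such a letter can carry the whole termination proof.

**Lemma 17.** *Let $\mathcal S$ be length-preserving, and suppose the two sides of each rule begin with different letters. One can prefix both sides of each rule with one of two fresh letters so that the resulting SRS $\mathcal S'$ has the following properties. Its rule matrix is $XP$, up to zero columns, and $\mathcal U^+_\eta(\mathcal C(\mathcal S'))$ is compatible with a TMI of dimension 2.*

*Proof.* Identify $\Sigma$ with $\{0,\dots,s\}$. Prefix both sides of $\ell\to r$ with $\downarrow$ if $\ell_0>r_0$, and with $\uparrow$ otherwise. The claim on the rule matrix is clear. Interpret the unary symbols by
$$a(x)=(x_1+x_2+s-a,\ a),\qquad{\uparrow}(x)=(x_1,\ 0),\qquad{\downarrow}(x)=(x_1+2x_2,\ 0).$$
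For $w\in\Sigma^n$ with $n\ge1$, the strings ${\uparrow}w$ and ${\downarrow}w$ evaluate to $(x_1+x_2+ns-w_0,\,0)$ and $(x_1+x_2+ns+w_0,\,0)$. So $\mathcal S'$ is strictly oriented. For the uncurrying rules, interpret all constants by zero and $x\circ y$ by $x+(y_1+2y_2+s+1,\ s)$. ∎

**Lemma 18.** *From $F\in\mathbb Z[X]^{k\times n}$, given by coefficient lists in binary, one can construct in polynomial time a length-preserving SRS $\mathcal S_F$, partitioned into nonempty sets $\mathcal G_1,\dots,\mathcal G_k$, such that:*

1. *Both sides of each rule have length at most 3, and $\mathcal U^+_\eta(\mathcal C(\mathcal S_F))$ is compatible with a TMI of dimension 2.*
2. *There are nonzero $\kappa_i\in\mathbb N[X,X^{-1}]$ such that for every $u\in\mathbb R(X)^n$ some $q$ satisfies $P_\rho q=F_iu/\kappa_i$ for all $i$ and all $\rho\in\mathcal G_i$.*
3. *If $\mathcal S_F\rhd_\lambda\mathcal T$ for some $\mathcal T$, then $F(\lambda)u\ge0$ has a nonzero real solution.*

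*For fixed $k$, $n$ and degree, the size of $\mathcal S_F$ is linear in the bit size of $F$.*

*Proof.* Every letter $b$ will have a *value* $g_b$, a linear form in $u_1,\dots,u_n$ over $\mathbb N[X,X^{-1}]$. We start with a letter $\mathsf 0$ of value 0 and letters $a_j$ of value $u_j$. A fresh letter $b$ is defined from earlier letters $c,c'$ by one of the equations
$$b\,\mathsf 0\approx c\,c'\quad(g_b=g_c+Xg_{c'}),\qquad\qquad\mathsf 0\,b\approx c\,\mathsf 0\quad(g_b=X^{-1}g_c,\ c\ne\mathsf 0).$$
Multiplication by $X$ takes one definition and addition takes two.

Write $F_i=F_i^+-F_i^-$ with nonnegative coefficients. Using Horner's rule and binary expansions, compute $F_i^+u$ and $F_i^-u$ by separate lists of definitions, ending in fresh letters $b_i^+$ and $b_i^-$. Discard the definitions on which these two letters do not depend. The set $\mathcal G_i$ consists of the definitions for $F_i^-$ directed from left to right, those for $F_i^+$ directed from right to left, and the rule $b_i^+\to b_i^-$.

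Let $q$ be arbitrary. Subtracting $q_{\mathsf 0}$ from all entries does not change $Pq$, so assume $q_{\mathsf 0}=0$. Put $u_j=q_{a_j}$, $y_\rho=P_\rho q$ and $\Delta_b=q_b-g_b(u)$. A definition $\rho$ in the list for $F_i^-$ gives
$$\Delta_b=y_\rho+\Delta_c+X\Delta_{c'}\qquad\text{or}\qquad\Delta_b=X^{-1}(y_\rho+\Delta_c).$$
For $F_i^+$ the same holds with $-y_\rho$ in place of $y_\rho$. For the last rule, $y_\rho=F_iu+\Delta_{b_i^+}-\Delta_{b_i^-}$. Since $\Delta$ vanishes on the initial letters, we obtain
$$F_iu=\sum_{\rho\in\mathcal G_i}\kappa_\rho\,y_\rho\qquad(1\le i\le k)\tag{2}$$
with nonzero $\kappa_\rho\in\mathbb N[X,X^{-1}]$ that do not depend on $q$. Conversely, any $u$ and $y$ satisfying (2) arise from some $q$. Indeed, the definitions determine the $q_b$ one after another, and (2) then gives the correct value for the last rule.

Apply Lemma 17 to obtain $\mathcal S_F$ and item 1, and absorb the factor $X$ into the $\kappa_\rho$. Item 2 follows with $\kappa_i=\sum_{\rho\in\mathcal G_i}\kappa_\rho$.

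For item 3, let $q$ be a witness. By (2), each $F_iu$ has a limit in $[0,+\infty]$ as $x\downarrow\lambda$, and not all of these limits are zero. Hence $u$ does not tend to zero. So for some $j\ge0$ the vector $(x-\lambda)^ju(x)$ tends to a finite $u^*\ne0$, and $F(\lambda)u^*\ge0$. ∎

### 6.2 Dimension and Complexity

**Theorem 19.** *There are curried length-preserving SRSs $\mathcal R$ of each of the following kinds for which $\mathcal U^+_\eta(\mathcal R)$ is compatible with a TMI of dimension 2.*

1. *For every $d\ge1$: $\mathcal R$ has one rule, and the least dimension of a compatible TMI is $d$.*
2. *For every $n\ge1$: $\mathcal R$ has size $O(n)$ and is compatible with a matrix interpretation, but removing even one rule requires dimension greater than $2^n/3$.*
3. *For every $g\in\mathbb Z[X]$ with $g(1)\ne0$: if some root of $g$ is a weak Perron number, then $\mathcal R$ is compatible with a matrix interpretation; otherwise no matrix interpretation removes any rule. Here $\mathcal R$ is computable from $g$ in polynomial time.*

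*Proof.* For item 1 take the Thue–Morse words $t_0=\mathsf a$ and $t_{k+1}=t_k\bar t_k$, where the bar exchanges $\mathsf a$ and $\mathsf b$. Apply Lemma 17 to $t_{d-1}\to\bar t_{d-1}$. Then
$$P_\rho h=X\prod_{j=0}^{d-2}\big(1-X^{2^j}\big)\cdot(h_{\mathsf a}-h_{\mathsf b}).$$
The product vanishes at 1 to order exactly $d-1$, so Lemma 8 gives the claim.

For the other items, let $f\in\mathbb Z[X]$ satisfy $f(1)<0$, and take $F=(1,f)^T$ and $\mathcal R=\mathcal C(\mathcal S_F)$. If an interpretation removes a rule, then its largest rate $\lambda$ is a weak Perron number with $f(\lambda)\ge0$, by Lemmata 12 and 18(3).

Conversely, let $\lambda$ be a weak Perron number with $f(\lambda)\ge0$, so that $\lambda>1$. Lemma 18(2) with $u=1$ gives $\mathcal S_F\rhd_\lambda\emptyset$ or $\mathcal S_F\rhd_\lambda\mathcal G_2$. With $u=1/f$ it gives $\mathcal G_2\rhd_1\emptyset$. By Theorem 16(2), $\mathcal R$ is compatible with a matrix interpretation.

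Item 3 is the case $f=-g^2$. For item 2 put $N=2^n$ and
$$f=-\big(N(X-1)-1\big)\big(N(X-1)-2\big).$$
This polynomial is nonnegative exactly on $[1+1/N,\,1+2/N]$, an interval that contains weak Perron numbers. If an interpretation of dimension $d$ removes a rule, Lemma 12 gives $(1+2/N)^d\ge2$. Hence $d\ge N\ln 2/2>N/3$. ∎

For instance, the system for $g=X^2-X-3$ has a compatible interpretation. The system for $2X-3$ has none, as $3/2$ is not an algebraic integer. The system for $X^2+X-3$ has none either, because its positive root is smaller in modulus than its negative root.

By item 2, a termination proof may be too large to guess. Perron chains can be certified more succinctly.

**Theorem 20.** *The following problems are NP-complete.*

1. *Given an SRS $\mathcal S$, is $\mathcal C(\mathcal S)$ incrementally matrix terminating?*
2. *Given a length-preserving SRS $\mathcal S$, is $\mathcal C(\mathcal S)$ compatible with a matrix interpretation?*

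*Both remain NP-hard for length-preserving systems with sides of length at most 3 whose uncurried version is compatible with a TMI of dimension 2.*

*Proof.* *Membership.* We use Theorem 16. Guess the sets of a chain and, by Lemma 13, a rational witness $q_j$ of polynomial size for each step. The number 1 and the real zeros and poles of the nonzero functions $P_\rho q_j$ cut $[1,\infty)$ into polynomially many *cells*, each a point or an open interval. Whether $q_j$ is a witness at $\lambda$ depends only on the cell of $\lambda$. It is decided in polynomial time by real root isolation and sign determination. Guess a cell for each step.

Every interval contains infinitely many weak Perron numbers. For a point $\lambda$, compute its minimal polynomial by factorization and check that $\lambda$ is an algebraic integer. Then check that $\lambda^2$ is the largest real eigenvalue of the Kronecker square of the companion matrix, which says that no conjugate has larger modulus. These checks take polynomial time. For problem 2, also require that the cells do not increase along the chain and that only intervals are repeated.

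*Hardness.* We reduce from 3SAT, linearizing a square in the manner of Matsui [M96]. For a formula in $n\ge1$ variables take real unknowns $\xi_j$ $(1\le j\le n)$ and $\eta_{ij}$ $(1\le i<j\le n)$, and put
$$L=\sum_j4^j\xi_j,\qquad Q=\sum_j16^j\xi_j+2\sum_{i<j}4^{i+j}\eta_{ij}.$$
The literals of the $j$-th variable have the values $\xi_j$ and $1-\xi_j$. Consider the following linear inequalities with parameter $x$:

- (a) $0\le\xi_j\le1$, $\ 0\le\eta_{ij}\le1$ and $\eta_{ij}\ge\xi_i+\xi_j-1$;
- (b) in each clause, the values of the three literals sum to at least $1/2$;
- (c) $Q-2(x-1)L+(x-1)^2\le1/2$.

The left-hand side of (c) equals $(Q-L^2)+(L-x+1)^2$. Homogenize with a further unknown $u_0$ and clear denominators. This gives a system $F(x)u\ge0$, and we output $\mathcal S_F$.

Let $\xi$ be a satisfying assignment. Put $\eta_{ij}=\xi_i\xi_j$ and $\lambda=L+1$, a positive integer. At $x=\lambda$, (a) holds, and (b) and (c) hold strictly. Moving $(\xi,\eta)$ slightly towards $(\frac12,\dots,\frac12)$ makes all inequalities strict. Lemma 18(2) gives $\mathcal S_F\rhd_\lambda\emptyset$, so $\mathcal C(\mathcal S_F)$ is compatible with a matrix interpretation.

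Conversely, suppose some interpretation removes a rule of $\mathcal C(\mathcal S_F)$. By Lemmata 12 and 18(3), $F(\lambda)u\ge0$ has a nonzero solution for some $\lambda$. The homogenized form of (a) forces $u_0>0$, so (a)–(c) are solvable. By (a),
$$\xi_i\xi_j-\eta_{ij}\le\min\{\xi_i\xi_j,\ (1-\xi_i)(1-\xi_j)\}\le\xi_j(1-\xi_j),$$
where the last expression is the average of the two preceding terms with weights $1-\xi_j$ and $\xi_j$. Consequently
$$\frac12\ \ge\ Q-L^2\ \ge\ \sum_j\Big(16^j-2\sum_{i<j}4^{i+j}\Big)\xi_j(1-\xi_j)\ \ge\ \frac13\sum_j16^j\xi_j(1-\xi_j).$$
Thus $\xi_j(1-\xi_j)\le3/32<5/36$, and no $\xi_j$ lies in $[\frac16,\frac56]$. By (b), each clause has a literal of value at least $\frac16$, and hence of value above $\frac56$. Rounding gives a satisfying assignment. ∎

## 7 Conclusion

For curried string rewriting, a larger dimension replaces uncurrying only under an arithmetic condition on the rule matrix, and sometimes at exponential cost. The condition is decidable, and for TMIs it is decidable in polynomial time.

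The closest related work is by Yolcu, Aaronson and Heule [YAH21]. They use the growth of $\mathbb N$-rational sequences to exclude natural matrix interpretations of all dimensions for a unary encoding of the Collatz function. Lemma 12 follows the same idea. What we add is a converse for a whole class of systems, and with it a decision procedure. Dimension hierarchies are studied in [GW09, NM12]; Theorem 19 instead compares the dimensions needed before and after a transformation. For general TRSs, already the existence of a linear interpretation over $\mathbb N$ is undecidable [MMT24].

The iteration in Theorem 9 resembles the algorithm for Knuth–Bendix orientability in [KV03]. Positivity conditions at real points also govern linear equations over $\mathbb N[X]$ [D23], where multiplication by powers of $X+1$ enters through Pólya's theorem. Linear programs with one parameter in the constraint matrix are studied in [BGP22, BCLL26], which contain NP-hardness results for them. Our hardness proof transfers this phenomenon to rewriting by means of Lemma 18.

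For a single non-triangular interpretation one case remains open: systems that mix length-preserving and length-decreasing rules and have no length-increasing rule. Here the length-decreasing rules cannot be ignored. A rule that erases a single letter forces $B\ge I$, and hence excludes rates strictly between 1 and 2. Adding such a rule to the systems of Theorem 19(2) with $n\ge2$ therefore destroys compatibility. Our criteria also do not cover applicative arities above one, or the weakly monotone interpretations used with dependency pairs.
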